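# Critical Dimensions for Simultaneous Spectral Inference

Claude

*Autonomous unpublished manuscript*

***Abstract*—Simultaneous inference for the spectral density matrix of a $p$-dimensional time series can be based on a Gaussian approximation for the largest real or imaginary part of the error of Welch's estimate. We determine exactly when this approximation holds over the class of processes considered by Zhang and Zhang. The class requires geometric functional dependence, $q$-th dependence adjusted moments of order $q^\alpha$ with $\alpha\ge1/2$, and non-vanishing asymptotic variances. For sample size $T$, diverging window size $B=o(T)$ and $L=\log(Bp)$, the approximation for the mean-centered estimate holds if and only if $L^3=o(T/B)$, $L=o(B)$ and $L^{4\alpha-1}=o(TB)$. Plug-in Gaussian resampling estimates the Gaussian law under no further condition. When $\log B=o(\log p)$, subsampling with size $M$, where $B\ll M\ll T$, is consistent if and only if the three conditions hold with $M$ in place of $T$ and $ML=o(T)$. For $\alpha=1/2$, the previous ranges $\log p=o(T^{1/13})$ for Gaussian approximation and $\log p=o(T^{1/20})$ for subsampling extend to $o(T^{1/4})$ and $o(T^{1/5})$, and no further.**

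***Index Terms*—Critical dimension, Gaussian approximation, high dimensional time series, lower bound, spectral density, subsampling.**

## I. Introduction

Confidence bands and connectivity tests in the frequency domain compare a large number of cross-spectral estimates with a single critical value. It is therefore important to know how many component series such a procedure can accommodate.

Let $X_t=G(\varepsilon_t,\varepsilon_{t-1},\ldots)\in\mathbb R^p$ be a centered stationary process with i.i.d. innovations $\varepsilon_t$. Put $\Gamma(k)=\mathbb EX_kX_0^\top$ and $F(\theta)=\sum_k\Gamma(k)e^{-\iota k\theta}$, where $\iota=\sqrt{-1}$ and the immaterial factor $1/(2\pi)$ is omitted. For an even window size $B$ and an integer $n=T/B$, Welch's estimate [2] is

$$\widehat F(\theta)=\frac1n\sum_{r=1}^nY_r(\theta)Y_r(\theta)^H,\qquad Y_r(\theta)=\frac1{\sqrt B}\sum_{t=(r-1)B+1}^{rB}X_te^{-\iota t\theta}.$$

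We consider it on the grid $\Theta=\{2\pi k/B:1\le k<B/2\}$ and write $L=\log(Bp)$.

Maximum deviations of spectral estimates were studied in fixed dimension by [4], [5], and for high-dimensional lag-window estimates by [6]. Zhang and Zhang [1] approximated the maximum deviation of $\widehat F$ by that of a Gaussian vector whose covariance is a function of $F$ alone. This feature yields a plug-in resampling method, and they also justified subsampling. Their approximation requires $L^{7\vee(2\alpha+6)}=o(n)$ and $L^{5\vee(4\alpha+4)}=o(B)$, where $\alpha$ is a tail parameter. No converse was given.

The general theory initiated by [7] has since advanced considerably. For independent sub-exponential vectors, [8] requires only $L^3\log^2n=o(n)$. For independent vectors with a pairwise correlation gap, [9] gives sharp dimension ranges and shows that an entrywise covariance error $\Delta$ costs only $L\Delta$. Segment periodograms, however, are dependent, need not be sub-exponential, and need not have a correlation gap. Dependent vectors are treated in [10], with a bound proportional to a moment of order at least $L$. For periodograms that bound requires $L^5=o(n)$, even for Gaussian white noise.

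In this paper we give necessary and sufficient conditions for the Gaussian approximation and the subsampling theorem of [1]. Sufficiency rests on two observations. First, the variance assumption of [1] is also a packing condition: it leaves each entry of $\widehat F$ only boundedly many nearly identical companions. Second, a self-bounding resampling inequality allows a dependent sum to be treated through the exponential moments of single coordinates, without a bound on the maximum norm of the summands. Necessity is shown by explicit examples.

Section II treats Gaussian approximation and Section III treats resampling. Section IV shows that the variance assumption cannot be removed. Proofs are given in Section V, and three lemmas are deferred to the Appendix.

We write $\|\cdot\|_q$ for the $\mathcal L^q$ norm, $|\cdot|_\infty$ for the largest absolute entry, and $\|\xi\|_{\psi_1}=\inf\{s>0:\mathbb Ee^{|\xi|/s}\le2\}$. Let $\Psi(y)=\mathbb P(|N(0,1)|>y)$. For random vectors, set

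$$d(U,V)=\sup_x|\mathbb P(|U|_\infty\le x)-\mathbb P(|V|_\infty\le x)|,$$

and let $d_{\mathcal R}(U,V)$ be the corresponding supremum over all rectangles. The constants $c,C>0$ may change between lines. Limits are taken along a sequence of triples $(T,B,p)$ with $B\to\infty$ and $n\to\infty$. "With high probability" means with probability tending to one.

## II. Critical Dimension for Gaussian Approximation

Following [3], let $\delta_{t,q,j}=\|X_{tj}-X_{tj}^*\|_q$, where $X_t^*$ is obtained by replacing $\varepsilon_0$ with an independent copy. Fix $\alpha\ge1/2$. The following are the assumptions of [1], with bounded dependence adjusted norm.

**Assumption 1.** *For some $K<\infty$ and $\rho\in(0,1)$, $\delta_{t,q,j}\le Kq^\alpha\rho^t$ for all $t\ge0$, $q\ge2$ and $j$.*

**Assumption 2.** *For some $c_0>0$, $F_{ii}(\theta)\ge c_0$ for all $i$ and $\theta\in\Theta$.*

**Assumption 3.** *$F_{ii}(\theta)F_{jj}(\theta)-|\mathsf{Re}(F_{ij}^2(\theta))|\ge c_0$ for all $i\ne j$ and $\theta\in\Theta$.*

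A sequence of processes is *admissible* if Assumptions 1–3 hold for some $K,\rho,c_0$ that do not vary along the sequence.

Let $W$ list the real parts ($i\le j$) and imaginary parts ($i<j$) of $\sqrt n(\widehat F_{ij}(\theta)-\mathbb E\widehat F_{ij}(\theta))$, $\theta\in\Theta$. Define $W^\star$ in the same way with $F$ in place of $\mathbb E\widehat F$. Let $Z\sim N(0,\Sigma)$ list the same parts of centered Hermitian Gaussian matrices that are independent across $\theta$ and satisfy

$$\mathbb EZ_{ij}(\theta)\overline{Z_{hl}(\theta)}=F_{ih}(\theta)F_{lj}(\theta).\tag{1}$$

Up to scale, $|W|_\infty$, $|W^\star|_\infty$ and $|Z|_\infty$ are the quantities $\boldsymbol F$, $\boldsymbol F^\star$ and $|\boldsymbol Z|_\infty$ of [1].

**Theorem 1.** *We have $d(W,Z)\to0$ for every admissible sequence if and only if*

$$\frac{BL^3}T\to0,\qquad\frac LB\to0,\qquad\frac{L^{4\alpha-1}}{TB}\to0.\tag{2}$$

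*Under (2), every admissible sequence also satisfies $d_{\mathcal R}(W,Z)\to0$.*

Since $L^5/(TB)=(BL^3/T)(L/B)^2$, the third condition is redundant when $\alpha\le3/2$. Each condition has its own obstruction, and all three occur for data that are i.i.d. in time. Throughout, $g_{tj}$ are i.i.d. standard normal and independent of the other variables introduced.

**Example 1** (Skewness). Let $X_{tj}=g_{tj}$. The diagonal entries of $\widehat F$ have gamma distributions, whose skewness affects the maximum when $L^3\asymp n$. This mechanism is known for sample means [11].

**Example 2** (Common volatility). Let $s_t$ be i.i.d., equal to $0$ with probability $1/2$ and to $\pm\sqrt2$ with probability $1/4$ each. Put $X_{t1}=2s_t$ and $X_{tj}=s_tg_{tj}$ for $j\ge2$. The fourth cumulant multiplies the variance of $\mathsf{Re}\,\widehat F_{1j}$ by $1+2/B$, which affects the maximum when $L\asymp B$.

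**Example 3** (Rare spikes). Let $\omega_{tj}$ be i.i.d., equal to $\pm1$ with probability $1/(2p)$ each and to $0$ otherwise. For a constant $A$, put $X_{tj}=\sigma g_{tj}+AL^\alpha\omega_{tj}$ with $\sigma^2=1-A^2L^{2\alpha}/p$. One spike contributes $A^2L^{2\alpha}/\sqrt{TB}$ to $W$, which is comparable with $|Z|_\infty$ when $L^{4\alpha-1}\asymp TB$.

**Remark 1.** The last two conditions limit every calibration that depends on the process only through $F$. Suppose that the first condition holds. Gaussian white noise with covariance $I_p$ or $\mathrm{diag}(4,1,\ldots,1)$ has $\mathrm{Cov}(W)=\Sigma$ and i.i.d. sub-exponential periodograms, so $d(W,Z)\to0$ by Lemma 9. If the second or third condition fails, then Example 2 or Example 3 has the same $F$ as one of these processes, but $d(W,Z)\not\to0$.

We next account for the bias.

**Corollary 2.** *We have $d(W^\star,Z)\to0$ for every admissible sequence if and only if (2) holds and $TL/B^3\to0$.*

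In particular, the bias condition (21) of [1] cannot be improved.

## III. Resampling Methods

Let $\widehat\Sigma$ be obtained by substituting $\widehat F$ for $F$ in (1). Given the data, let $\widehat Z\sim N(0,\widehat\Sigma)$, and let $\widehat c_{1-u}$ be the conditional $(1-u)$-quantile of $|\widehat Z|_\infty$. Write $P_Z(x)=\mathbb P(|Z|_\infty\le x)$.

**Theorem 3.** *Under (2), every admissible sequence satisfies*

$$\sup_x|\mathbb P(|\widehat Z|_\infty\le x\mid X_1,\ldots,X_T)-P_Z(x)|\xrightarrow{\mathbb P}0.$$

*If also $TL/B^3\to0$, then $\sup_{0<u<1}|\mathbb P(|W^\star|_\infty\ge\widehat c_{1-u})-u|\to0$.*

Thus plug-in bands are valid throughout the region of Corollary 2, and the additional condition (22) of [1] is not needed.

Subsampling behaves differently. Let $M=mB$ for an integer $m\to\infty$, with $\lambda=M/T\to0$. Let $\widehat F_\ell$ be Welch's estimate from $X_\ell,\ldots,X_{\ell+M-1}$, and let $V_\ell$ list the real and imaginary parts of $\sqrt m(\widehat F_\ell-\widehat F)$. The subsampling distribution of [1] is

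$$Q(x)=\frac1{T-M+1}\sum_{\ell=1}^{T-M+1}\mathbf 1\{|V_\ell|_\infty\le x\}.$$

**Theorem 4.** *If*

$$\frac{BL^3}M\to0,\qquad\frac LB\to0,\qquad\frac{L^{4\alpha-1}}{MB}\to0,\qquad\frac{ML}T\to0,\tag{3}$$

*then $\sup_x|Q(x)-P_Z(x)|\xrightarrow{\mathbb P}0$ for every admissible sequence. When $\log B=o(\log p)$, condition (3) is also necessary.*

**Remark 2.** The last condition reflects the finite population effect familiar in subsampling [12]. Centering at $\widehat F$ can reduce variances by a relative amount of order $M/T$, and a maximum is sensitive to relative errors of order $1/L$. The other three obstructions push the maximum in the opposite direction. Theorem 4 shows that no deterministic choice of $M$ makes these errors cancel over the whole class.

Optimizing over the tuning parameters gives the critical dimensions.

**Corollary 5.** *Let $T$ run through powers of two, with $\log T=o(\log p)$. For each property in Table I, there are tuning parameters for which it holds for every admissible sequence if and only if $\log p=o(T^{1/\gamma})$.*

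TABLE I. CRITICAL EXPONENTS

| Property | Exact $\gamma$ | At $\alpha=1/2$ | Sufficient by [1] at $\alpha=1/2$ |
|---|---|---|---|
| (a) $d(W,Z)\to0$ | $4\vee(2\alpha+1)$ | $4$ | $13$ |
| (b) $d(W^\star,Z)\to0$ | $5\vee(2\alpha+1)$ | $5$ | $13$ |
| (c) $Q$ is consistent for $P_Z$ | $5\vee(2\alpha+2)$ | $5$ | $20$ |
| (d) both (b) and (c), with the same $B$ | $\frac{13}2\vee(2\alpha+2)$ | $13/2$ | $43/2$ |

## IV. The Role of the Variance Assumption

In [1], Assumption 3 serves to bound variances from below. It has a second effect: it excludes large groups of nearly coherent components (Lemma 7). Theorem 1 is false without it, even for Gaussian data.

**Proposition 6.** *Suppose that (2) holds and $B\log^2L=o(L^2)$. There is a sequence of Gaussian moving averages of order two that satisfies Assumptions 1 and 2 with fixed constants and has $d(W,Z)\to1$.*

The hypotheses hold, for example, when $B\asymp L^{3/2}$ and $T$ is a sufficiently large power of $L$. Nearly duplicate coordinates are also used in the lower bounds of [8]. In our construction they are pulled apart by spectral leakage at the ends of the segments.

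## V. Proofs

We use Nazarov's inequality [13, Lemma A.1]: if a centered Gaussian vector $Z$ has at most $e^{CL}$ coordinates, with variances bounded below, then $\mathbb P(Z\le z+t)-\mathbb P(Z\le z)\le Ct\sqrt L$ for all vectors $z$ and $t>0$. Hence a perturbation of maximum norm $o_{\mathbb P}(L^{-1/2})$ does not affect convergence to $Z$ in $d$ or $d_{\mathcal R}$. We also use the Mills ratio bounds, for $y\ge1$ and $t\ge0$,

$$e^{-C(yt+t^2)}\le\frac{\Psi(y+t)}{\Psi(y)}\le e^{-yt},\qquad\Psi(\sqrt2y)\le Cy\Psi(y)^2.\tag{4}$$

When $F$ is diagonal, the coordinates of $Z$ are independent. Their variances are $F_{ii}^2$ on the diagonal and $F_{ii}F_{jj}/2$ off it.

### A. Proofs of Results in Section II

*Proof of Theorem 1.* Assume (2). By Lemma 7, $Z$ is separated in the sense of the Appendix. Take $\bar W=n^{-1/2}\sum_r\xi_r$ from Lemma 8. Apply Lemma 9 with $x_r=\xi_r/\sqrt n$ and with $e_r$ the innovations in segment $r$. The three quantities in (14) are $O(L/B)$, $O(L^{3/2}/\sqrt n)$ and $o(1)$. Since $|W-\bar W|_\infty=O_{\mathbb P}(1/B)$, we obtain $d_{\mathcal R}(W,Z)\to0$.

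Now suppose that (2) fails. We show that along a subsequence there are admissible processes, i.i.d. in time, and levels $x$ such that

$$\mathbb P(|W|_\infty\le x)\le P_Z(x)-c.\tag{5}$$

After passing to a subsequence, one of the following three cases holds.

*Case 1: either $L^{5/2}\ge n$, or $L=o(B)$ and $L^3\ge cn$.* Use Example 1. Let $N=p|\Theta|$ and define $x_0$ by $N\Psi(x_0)=1$, so that $x_0^2\sim2L$. Put

$$\kappa=\min\{L^{3/2}/\sqrt n,\ L\},\qquad\Lambda=\log(2+L/B).$$

There are fewer than $Np$ off-diagonal coordinates. By (4),

$$\mathbb P(|Z|_\infty>x_0+t/x_0)\le e^{-t}+C\sqrt L\,B^{-1}e^{-2t},$$

where the second term accounts for the off-diagonal coordinates. Therefore

$$|Z|_\infty\le x_0+O_{\mathbb P}(\Lambda/\sqrt L),\tag{6}$$

and $P_Z(x_0)\to e^{-1}$ if $L=o(B)$.

The diagonal coordinates of $W$ are $N$ independent copies of $S_n$, the standardized sum of $n$ unit exponential variables. Put $u=y/\sqrt n$. By Stirling's formula, the logarithm of the ratio of the density of $S_n$ to the standard normal density at $y$ is at least

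$$n\int_0^u\frac{v^2\,dv}{1+v}-\log(1+u)-\frac1{12n}\ge\frac{y^3}{4(\sqrt n+y)}$$

for all large $y$. Hence $\mathbb P(S_n>y)\ge\frac12e^{c\kappa}\Psi(y)$ for $y\ge x_0$. If $\kappa\to\infty$, then (4) and $\kappa\le L$ give $N\mathbb P(S_n>x_0+c'\kappa/\sqrt L)\to\infty$ for a small $c'>0$. In that case

$$|W|_\infty\ge x_0+c'\kappa/\sqrt L\quad\text{with high probability}.\tag{7}$$

Together, (6) and (7) prove (5) when $\kappa/\Lambda\to\infty$. This covers $L^{5/2}\ge n$, where $\kappa\ge L^{1/4}$.

Up to subsequences, it remains to consider $L=o(B)$ and $\kappa\to\kappa_0\in(0,\infty)$. Cramér's theorem [14, Ch. VIII] gives $\mathbb P(\pm S_n>x_0)\sim\frac12\Psi(x_0)\exp(\pm x_0^3/(3\sqrt n))$. Thus $N\mathbb P(|S_n|>x_0)\to\cosh(2^{3/2}\kappa_0/3)>1$, and (5) holds at $x_0$.

*Case 2: $L^{5/2}\le n$ and $L\ge cB$.* Use Example 2, for which $F=\mathrm{diag}(4,1,\ldots,1)$. Here $\log B=O(\log L)$. Call the real and imaginary parts of the entries $(1,j)$, $j\ge2$, the *first-row coordinates*. In $Z$ they have variance $2$. Define $x_1$ by

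$$2|\Theta|(p-1)\Psi(x_1/\sqrt2)=3.$$

The other coordinates consist of at most $B$ with variance $16$, at most $Bp$ with variance $1$, and at most $Bp^2$ with variance $1/2$. Whenever $\log B=o(\log p)$, a union bound puts all of them below $1.5\sqrt L$ with high probability, and

$$x_1\sim2\sqrt L,\qquad P_Z(x_1)\to e^{-3}.\tag{8}$$

Write $t\sim u$ if $t$ and $u$ lie in the same segment. Let $c_a(k)$ range over $\cos k\theta$ and $-\sin k\theta$, $\theta\in\Theta$. The first-row coordinates of $W$ are

$$W_a^{(j)}=\frac2{\sqrt{TB}}\sum_{t\sim u}c_a(u-t)s_us_tg_{tj}.$$

Given $(s_t)$, the vectors $W^{(j)}$ are i.i.d. centered Gaussian, with a covariance matrix $(v_{ab})$. Orthogonality of the $c_a$ and $\mathbb Es_t^4=2$ give

$$\mathbb Ev_{ab}=2\cdot\mathbf 1\{a=b\}+4c_a(0)c_b(0)/B.$$

Each $v_{ab}$ is an average of $n$ i.i.d. variables with bounded $\psi_1$ norm. By Bernstein's inequality, $\max_{a,b}|v_{ab}-\mathbb Ev_{ab}|=O_{\mathbb P}(\sqrt{\log B/n})=o_{\mathbb P}(1/L)$.

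The cosine coordinates therefore have conditional variance at least $2+c/L$ with high probability, and the sine coordinates have conditional variance $2+o_{\mathbb P}(1/L)$. By (4), the conditional probabilities of the events $\{|W_a^{(j)}|>x_1\}$ sum over $a$ to at least $(3+c)/(p-1)$, with high probability. An intersection of two such events forces $|W^{(j)}_a\pm W^{(j)}_b|>2x_1$ for one choice of sign. Its conditional probability is at most $e^{-(2+o(1))L}$, and the sum over pairs is $o(1/p)$. Bonferroni's inequality and conditional independence over $j$ give $\limsup\mathbb P(|W|_\infty\le x_1)<e^{-3}$. This proves (5).

*Case 3: the first two conditions in (2) hold and $L^{4\alpha-1}\ge cTB$.* Now $\log p\sim L$, and $p$ grows faster than every power of $T$. Use Example 3 with $A^2\sqrt c=3$. It is admissible because $F=I_p$ and $L^\alpha p^{-1/q}\le Cq^\alpha$.

With high probability some component has exactly one spike. Let $j$ be the first such component; this choice is independent of $(g_{tj})$. For $a=AL^\alpha/\sqrt B$, we have $a^2/\sqrt n\ge3\sqrt L$, so $a\to\infty$. At any one frequency,

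$$W_{jj}(\theta)=O_{\mathbb P}(1)+n^{-1/2}\{a^2+O_{\mathbb P}(a)\}\ge(3-o_{\mathbb P}(1))\sqrt L.$$

By (6), (5) holds at $x=2\sqrt L$. ∎

*Proof of Corollary 2.* By (13), $W^\star=W+b$ with $|b|_\infty\le C\sqrt n/B$. This is $o(L^{-1/2})$ when $TL/B^3\to0$, which proves sufficiency. Examples 1–3 have $b=0$, so (2) is necessary.

Suppose that (2) holds and $TL/B^3\ge c$ along a subsequence. Take

$$U_{tj}=g_{tj}+\tfrac12g_{t-1,j},\qquad F(\theta)=f(\theta)I_p,\qquad f(\theta)=\tfrac54+\cos\theta.\tag{9}$$

The diagonal coordinates of $b$ equal $-\sqrt n\cos\theta/B$, and the others vanish. Since $d_{\mathcal R}(W,Z)\to0$, it suffices to show that $d(Z+b,Z)\not\to0$.

Put $\mu(\theta)=p\Psi(x/f(\theta))$ and choose $x\asymp\sqrt L$ so that $\sum_{\theta\in\Theta}\mu(\theta)=1$. By (4), $\mu(\theta)\ge c\mu(0)$ for $\theta\le L^{-1/2}$. There are at least $cB/\sqrt L$ such grid points, so $\max_\theta\mu(\theta)\le\mu(0)\le C\sqrt L/B$. The expected number of off-diagonal exceedances of $x$ is at most $C\sqrt L\sum_\theta\mu(\theta)^2\le CL/B\to0$. Hence $P_Z(x)\to e^{-1}$.

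The frequencies $\theta\ge\pi/3$ contribute at most $Be^{-cL}\mu(0)=o(1)$ to $\sum_\theta\mu(\theta)$. At the other frequencies the shift has size at least $c/\sqrt L$. The probability $\mathbb P(|N(t,1)|>y)$ increases with $|t|$ and is at least $e^{-t^2/2}\cosh(ty)\Psi(y)$. Each of these exceedance probabilities is therefore multiplied by at least $1+c$. It follows that $\limsup\mathbb P(|Z+b|_\infty\le x)<e^{-1}$. ∎

### B. Proofs of Results in Section III

*Proof of Theorem 3.* Theorem 1 and (13) give

$$\max_{\theta\in\Theta}|\widehat F(\theta)-F(\theta)|_\infty=O_{\mathbb P}(\sqrt{L/n}+1/B)=o_{\mathbb P}(1/L).$$

Hence $L|\widehat\Sigma-\Sigma|_\infty\xrightarrow{\mathbb P}0$. A Gaussian vector is a sum of arbitrarily many i.i.d. Gaussian vectors. Lemma 9 therefore gives $d_{\mathcal R}(N(0,\Sigma'),Z)\to0$ for every deterministic sequence of covariance matrices with $L|\Sigma'-\Sigma|_\infty\to0$. This proves the first assertion.

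When the displayed distance in the theorem is less than $\epsilon$, $\widehat c_{1-u}$ lies between the $(1-u-\epsilon)$- and $(1-u+\epsilon)$-quantiles of the continuous distribution $P_Z$. The second assertion follows from Corollary 2. ∎

*Proof of Theorem 4.* Let $W^\ell$ be the vector $W$ computed from the $\ell$-th subsample. Since $\mathbb E\widehat F_\ell=\mathbb E\widehat F$, we have $V_\ell=W^\ell-\sqrt\lambda W$.

Assume (3). Apply Lemma 8 at the sample sizes $M$ and $T$, and set $\bar V_\ell=\bar W^\ell-\sqrt\lambda\bar W$. Assign each segment of the subsample to the full-sample segment in which it starts. Then $\bar V_\ell$ has the form required in Lemma 9, and the last two conditions in (14) hold.

Each summand of $\bar W^\ell$ is correlated with boundedly many summands of $\bar W$. Hence $|\mathrm{Cov}(\bar W^\ell,\bar W)|_\infty\le Cm/\sqrt{mn}=C\sqrt\lambda$. If $|\ell-\ell'|\ge M+B$, then $\bar W^\ell$ and $\bar W^{\ell'}$ are independent. The covariance of $(\bar V_\ell,\bar V_{\ell'})$ then differs entrywise from $\mathrm{diag}(\Sigma,\Sigma)$ by $O(\lambda+1/B)=o(1/L)$.

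Two independent copies of $Z$ form a separated vector. Lemma 9 thus gives

$$\mathbb P(|V_\ell|_\infty\le x)=P_Z(x)+o(1),\qquad\mathbb P(|V_\ell|_\infty\vee|V_{\ell'}|_\infty\le x)=P_Z(x)^2+o(1),$$

uniformly in $x$, in $\ell$ and in such pairs. The remaining pairs have proportion $O(\lambda)$. Hence $\sup_x\mathbb E(Q(x)-P_Z(x))^2\to0$. Evaluating at finitely many quantiles of $P_Z$ and using monotonicity gives uniform convergence in probability.

For necessity, suppose that $\log B=o(\log p)$ and that $Q$ is consistent for every admissible sequence. Let $\ell$ be uniform on $\{1,\ldots,T-M+1\}$ and independent of the data. Then $\mathbb P(|V_\ell|_\infty\le x)=\mathbb EQ(x)$, so $d(V_\ell,Z)\to0$.

*Step 1: centering cannot reduce the maximum by much.* We claim that for admissible processes that are i.i.d. in time,

$$|W^\ell|_\infty\le|V_\ell|_\infty+O_{\mathbb P}(\lambda\sqrt L+\sqrt\lambda).\tag{10}$$

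If $A$ and $A'$ are independent random vectors with $\max_a\|A'_a\|_2\le s$, then inspection of the coordinate that maximizes $|A_a|$ gives

$$|A|_\infty\le|A+A'|_\infty+O_{\mathbb P}(s).\tag{11}$$

Let $\ell'$ be an independent copy of $\ell$. The two subsamples are disjoint with high probability, and $|W^\ell-W^{\ell'}|_\infty=|V_\ell-V_{\ell'}|_\infty=O_{\mathbb P}(\sqrt L)$. By (11), $|W^\ell|_\infty=O_{\mathbb P}(\sqrt L)$. By (11) again, the same bound holds for a single summand of $W^\ell$.

The subsample meets $m$ or $m+1$ full-sample segments. By the two bounds just obtained, these segments contribute $O_{\mathbb P}(\lambda\sqrt L)$ to $\sqrt\lambda W$ in maximum norm. Given $\ell$, the contribution of the other segments is independent of $W^\ell$ and has coordinate variances $O(\lambda)$. A third use of (11) proves (10).

*Step 2: $\lambda L\to0$.* Suppose instead that $\lambda L\to\tau\in(0,\infty]$ along a subsequence. Apply (10) to Example 1 and compare it with (6) and (7), with $\kappa$ computed from $m$ in place of $n$. This gives $\kappa=O(\lambda L+\Lambda)=o(L)$. Consequently

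$$L=o(m),\qquad L\sqrt{\frac{\log B}m}=\kappa\sqrt{\frac{\log B}L}=o(\lambda L).\tag{12}$$

The last step uses $\Lambda\sqrt{\log B/L}\to0$. Indeed, $\Lambda$ is bounded if $B\ge L$, and $\Lambda\vee\log B=O(\log L)$ otherwise.

Now take Gaussian white noise with covariance $\mathrm{diag}(4,1,\ldots,1)$, so that (8) holds. By $L=o(m)$ and Bernstein's inequality, the coordinates of $W^\ell$ other than the first-row coordinates are below $1.5\sqrt L$ with high probability, and $\sqrt\lambda|W|_\infty=o_{\mathbb P}(\sqrt L)$. At the level $x_1$ we therefore need only consider the first-row coordinates of $V_\ell$.

Write $t\sim_\ell u$ if $t$ and $u$ lie in the same segment of the subsample. The first-row coordinates are

$$\sqrt m\sum_{t,u}A_{tu}c_a(u-t)X_{u1}X_{tj},\qquad A_{tu}=\frac{\mathbf 1\{t\sim_\ell u\}}M-\frac{\mathbf 1\{t\sim u\}}T.$$

Fix $\ell$. Given $(X_{u1})$, they are jointly centered Gaussian, with variances $v_a$ that do not depend on $j$.

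Let $k=(\ell-1)\bmod B$ and $D=\sin(k\theta)/\sin\theta$. The full-sample segments cut each subsample segment into pieces of lengths $k$ and $B-k$. Over a piece of either length $h$, we have $\sum_{t,u}c_a(u-t)^2=(h^2\pm D^2)/2$, with the plus sign for cosines. Therefore

$$\mathbb Ev_a=4m\sum_{t,u}A_{tu}^2c_a(u-t)^2=2-2\lambda\Big\{\Big(1-\frac{2k}B\Big)^2\pm\frac{4D^2}{B^2}\Big\}.$$

Since $B\theta/2$ is a multiple of $\pi$, we have $|D|\le\min\{k,|k-B/2|\}$. The expression in braces is thus always nonnegative, and it is at least $1/2$ when $k\le B/8$.

The matrix $(A_{tu}c_a(u-t))$ has absolute row and column sums at most $2/m$. So $v_a$ is a nonnegative quadratic form in standard normal variables, with trace at most $2$ and operator norm at most $16/m$. By Bernstein's inequality and (12), uniformly in $\ell$,

$$\max_a|v_a-\mathbb Ev_a|=O_{\mathbb P}(\sqrt{\log B/m})=o_{\mathbb P}(\lambda).$$

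By Šidák's inequality [15], the conditional probability that no first-row coordinate exceeds $x_1$ in absolute value is at least $\prod_a\{1-\Psi(x_1/\sqrt{v_a})\}^{p-1}$. If $k\le B/8$, then $\max_av_a\le2(1-\lambda/3)$ with high probability. By (4), the product is then at least $\exp(-3e^{-\tau/3})-o_{\mathbb P}(1)$. These offsets have limiting proportion $1/8$.

If $\tau=\infty$, we obtain $\liminf\mathbb EQ(x_1)\ge1/8>e^{-3}$. If $\tau<\infty$, the other offsets have $\max_av_a\le2+o_{\mathbb P}(1/L)$, so their products are at least $e^{-3}-o_{\mathbb P}(1)$. Again $\liminf\mathbb EQ(x_1)>e^{-3}$. In view of (8), both cases contradict consistency.

*Step 3.* Since $\lambda L\to0$, the remainder in (10) is $o_{\mathbb P}(L^{-1/2})$. Hence $\mathbb P(|W^\ell|_\infty\le x)\ge P_Z(x)-o(1)$ uniformly in $x$, for every admissible i.i.d. sequence. This excludes (5) at sample size $M$. Therefore (2) holds with $M$ in place of $T$. ∎

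*Proof of Corollary 5.* Here $L\sim\log p$ and $\log B=o(\log p)$ for every $B\le T$. Write $a\ll b$ for $a=o(b)$. Property (a) is equivalent to

$$L\vee(L^{4\alpha-1}/T)\ll B\ll T/L^3.$$

A power of two $B$ satisfying this exists exactly when $L^4\ll T$ and $L^{2\alpha+1}\ll T$. Property (b) adds $(TL)^{1/3}\ll B$, and hence $L^5\ll T$. Property (c) requires (a) at some sample size $M\ll T/L$, which adds one to the exponent. Property (d) further requires $(TL)^{1/3}\ll B\ll M/L^3$, and hence $L^{13}\ll T^2$. In each case the conditions are attained by taking the tuning parameters to be powers of two that fall below their upper limits by sufficiently slowly diverging factors. ∎

### C. Proof of the Result in Section IV

*Proof of Proposition 6.* We have $\log B=O(\log L)$. Let $p_0=\lfloor\sqrt p\rfloor$, so that $\log p_0\sim L/2$. For $j,k\le p_0$, take $U_{tj}$ from (9) and $R_{tk}=g'_{tk}-2g'_{t-1,k}+g'_{t-2,k}$, where $g'$ is an independent copy of $g$. Let $X_t$ have the components $U_{tj}+\epsilon R_{tk}$, with one of them repeated to reach dimension $p$. The constant $\epsilon\in(0,1)$ is chosen below. Assumptions 1 and 2 hold.

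Let $Z^0$ and $x_0$ be the Gaussian vector and the level of Example 1 in dimension $p_0$. The spectral density of $R_{\cdot k}$ is at most $\theta^4$. By bilinearity, each entry of $Z$ at frequency $\theta$ is $f(\theta)$ times an entry of $Z^0$, plus a Gaussian variable with standard deviation at most $C\epsilon\theta^2$. With high probability, all these remainders are bounded by $C\epsilon\theta^2\sqrt L$ simultaneously. Since $f(\theta)\le f(0)-\theta^2/5$ and $x_0\asymp\sqrt L$, (6) shows that for a small constant $\epsilon$,

$$|Z|_\infty\le f(0)x_0+O_{\mathbb P}(L^{-1/2}).$$

Now fix $\theta=2\pi/B$. Using superscripts to indicate the underlying series, the diagonal coordinate of $W$ with index $(j,k)$ is

$$W^{UU}_{jj}+2\epsilon\,\mathsf{Re}\,W^{RU}_{kj}+\epsilon^2W^{RR}_{kk}.$$

Theorem 1 applied to $U$, together with (4), gives $\max_jW^{UU}_{jj}\ge f(0)x_0-O_{\mathbb P}(\log L/\sqrt L)$. By (13), the segment transforms of $R_{\cdot k}$ have variance $O(1/B)$. They are Gaussian and one-dependent in $r$. Bernstein's inequality for the odd and even segments gives $\max_k|W^{RR}_{kk}|=O_{\mathbb P}(\sqrt L/B)$.

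For $t$ in segment $r$, put $a_t=\mathsf{Re}(e^{-\iota t\theta}\overline{Y^U_{rj}})$, and put $a_t=0$ outside $[1,T]$. Given $U$, the variables $\mathsf{Re}\,W^{RU}_{kj}$, $k\le p_0$, are i.i.d. centered Gaussian with variance

$$T^{-1}\sum_t(a_t-2a_{t+1}+a_{t+2})^2.$$

At $t=rB$, the second difference is $\mathsf{Re}\,Y^U_{rj}$ plus a linear function of $Y^U_{r+1,j}$ with bounded coefficients. By (13) its variance is at least $c$. For $r=3,6,\ldots$ with $r<n$, these second differences are i.i.d. centered Gaussian. The conditional variance is therefore at least $cn/T=c/B$ for all $j$, except with probability at most $p_0e^{-cn}\to0$.

Choose $j$ to maximize $W^{UU}_{jj}$, and then maximize over $k$. With high probability,

$$|W|_\infty\ge f(0)x_0+c\epsilon\sqrt{L/B}-O_{\mathbb P}(\log L/\sqrt L).$$

The gain $\sqrt{L/B}$ dominates the remainder because $B\log^2L=o(L^2)$. ∎

## VI. Conclusion

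Under Assumptions 1–3, the Gaussian approximation for Welch's estimate is limited by skewness, fourth cumulants and rare spikes, and condition (2) marks the exact boundary. Plug-in resampling estimates the Gaussian law up to that boundary. When $\log T=o(\log p)$, subsampling needs a sample larger by exactly one factor of $\log p$. We have not treated the maximum modulus statistic of [1], or the necessity of our conditions for the coverage of plug-in bands. The exact boundary without Assumption 3 also remains open, although Proposition 6 shows that it differs from (2).

## VII. Appendix

Call a sequence of centered Gaussian vectors $Z$ *separated* if there are constants $c,C>0$ such that all variances lie in $[c,C]$ and, for each $a$, at most $C$ indices $b$ satisfy $\min_\pm\|Z_a\pm Z_b\|_2\le c$.

### A. Lemmas on the Spectral Estimate

**Lemma 7.** *For every admissible sequence, $Z$ is separated.*

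*Proof.* Different frequencies are independent, so it suffices to fix $\theta$. Write $F_{ij}=u_j^Hu_i$ with $u_i\in\mathbb C^p$, and let $v_i=u_i/|u_i|$. The Euclidean norms $|u_i|$ lie in $[c,C]$. By Assumption 3, there is $c_1\in(0,1]$ with $1-|\mathsf{Re}((v_l^Hv_h)^2)|\ge c_1$ for $h\ne l$. In particular,

$$|v_h-v_l|\ge|1-v_l^Hv_h|\ge c_1/2.$$

Let $\mathcal G$ be a Gaussian Hermitian matrix with $\mathbb E\,\mathrm{tr}(\mathcal GH)\mathrm{tr}(\mathcal GH')=\mathrm{tr}(HH')$. Then $Z_{ij}=u_j^H\mathcal Gu_i$ satisfies (1). A coordinate from the entry $(h,l)$, with either sign, has the form

$$\tfrac12|u_h||u_l|\,\mathrm{tr}(\mathcal GH),\qquad H=xy^H+yx^H,\quad x=\zeta v_h,\quad y=v_l,$$

where $\zeta^4=1$, and $\zeta=\pm1$ if $h=l$. With $w=y^Hx$, we have $\mathrm{tr}(H^2)=2(1+\mathsf{Re}\,w^2)\in[2c_1,4]$. This bounds the variances.

Fix a coordinate $Z_a$ from the entry $(i,j)$. Let $P$ project onto the orthogonal complement of $E=\mathrm{span}(v_i,v_j)$, so that $P$ annihilates the matrix representing $Z_a$. If the coordinate above is within $\epsilon$ of $Z_a$ in $\mathcal L^2$, then $\delta:=\|PH\|_{\rm op}\le C\epsilon$.

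Put $s=|y-\bar wx|=(1-|w|^2)^{1/2}$. The identities

$$H(y-\bar wx)=s^2x,\qquad Hx=2(\mathsf{Re}\,w)x+(y-\bar wx)$$

give $s|Px|\le\delta$ and $2|\mathsf{Re}\,w||Px|\le\delta+s$. Hence $(s+2|\mathsf{Re}\,w|)|Px|^2\le3\delta$. Also $(s+2|\mathsf{Re}\,w|)^2\ge1+\mathsf{Re}\,w^2\ge c_1$. The same argument applies to $y$.

For a small constant $\epsilon$, both $v_h$ and $v_l$ therefore lie within $c_1/8$ of $E$. The projections onto $E$ of all vectors $v_h$ with this property are $c_1/4$-separated. They lie in a unit ball of real dimension at most four, so their number is bounded. ∎

**Lemma 8.** *Under Assumption 1, for $\theta,\theta'\in\Theta\cup(-\Theta)$,*

$$\sum_{s=1}^n\Big|\mathbb EY_{ri}(\theta)\overline{Y_{sj}(\theta')}-F_{ij}(\theta)\mathbf 1\{r=s,\theta=\theta'\}\Big|\le C/B.\tag{13}$$

*If (2) also holds, there is $\bar W=n^{-1/2}\sum_{r=1}^n\xi_r$, where $\xi_r$ is a centered function of $\{\varepsilon_t:(r-2)B<t\le rB\}$, such that*

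$$\big\||W-\bar W|_\infty\big\|_2+|\mathrm{Cov}(\bar W)-\Sigma|_\infty\le\frac CB,\qquad\max_{r,a}\|\xi_{ra}\|_{12}\le C,\qquad\max_{r,a}\|\xi_{ra}\|_{\psi_1}=o\big(\sqrt{n/L}\big).$$

*Proof.* The sum of $e^{\iota t(\theta'-\theta)}$ over a segment is $B\mathbf 1\{\theta=\theta'\}$. At lag $k$, at most $|k|$ points of a segment are paired with a point outside it. The left side of (13) is therefore at most $2B^{-1}\sum_k|k||\Gamma_{ij}(k)|\le C/B$.

Expand the covariance of two periodogram entries into two products of covariances and a fourth cumulant. The fourth cumulants of any four components are absolutely summable over the three lags, with a uniform bound [1, Lemma 9]. They thus contribute $O(1/B)$ to $\mathrm{Cov}(W)$. With (13), this gives $|\mathrm{Cov}(W)-\Sigma|_\infty\le C/B$.

We may assume $\alpha\ge1$, since raising $\alpha$ to $1$ preserves Assumption 1 and (2). Let $X'_t=\mathbb E(X_t\mid\varepsilon_{t-B},\ldots,\varepsilon_t)$, and let $W'=n^{-1/2}\sum_r\xi'_r$ be the vector $W$ computed from $X'$. The process $X'$ satisfies Assumption 1. The dependence measures of $X-X'$ are at most $Cq^\alpha\min(\rho^t,\rho^B)\le Cq^\alpha\rho^{B/2}\rho^{t/2}$.

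By [1, eq. (32)], if two components have dependence measures at most $K_1q^\alpha\rho^{t/2}$ and $K_2q^\alpha\rho^{t/2}$, then the corresponding entry of $W$ has $\mathcal L^q$ norm at most $CK_1K_2q^{2\alpha+1}$. Bilinearity and the choice $q=L\le B$ give

$$\big\||W-W'|_\infty\big\|_2\le CL^{2\alpha+1}\rho^{B/2}\le C/B.$$

Next write $X'_{tj}=\sum_{k=0}^BD_{tk}$, where

$$D_{tk}=\mathbb E(X_{tj}\mid\varepsilon_{t-k},\ldots,\varepsilon_t)-\mathbb E(X_{tj}\mid\varepsilon_{t-k+1},\ldots,\varepsilon_t).$$

These variables satisfy $\|D_{tk}\|_q\le Kq^\alpha\rho^k$. They are independent as $t$ ranges over one residue class modulo $k+1$. By [16, Theorem 3.1], a sum of at most $B$ independent centered variables with $\mathcal L^q$ norms at most $q^\alpha$ for all $q\ge2$ has $\mathcal L^q$ norm at most $C(\sqrt{qB}+q^\alpha)$. Summing over residue classes and over $k$, the segment transforms of $X'$ have $\mathcal L^q$ norm at most $C(\sqrt q+q^\alpha/\sqrt B)$. Hence

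$$\|\xi'_{ra}\|_q\le C(q+q^{2\alpha}/B).$$

Let $q_0=8(L+\log n)$ and $\nu=C(1+q_0^{2\alpha-1}/B)$, so that $\|\xi'_{ra}\|_q\le\nu q$ for $q\le q_0$. Define $\xi_{ra}$ by centering $\xi'_{ra}\mathbf 1\{|\xi'_{ra}|\le e\nu q_0\}$. Then $\|\xi_{ra}\|_{12}\le C$ and $\|\xi_{ra}\|_{\psi_1}\le C\nu$. The first and third conditions in (2) give $\nu=o(\sqrt{n/L})$.

Each truncation acts with probability at most $e^{-q_0}$. By Hölder's inequality, $\|\xi_{ra}-\xi'_{ra}\|_2\le Ce^{-q_0/4}=C(Tp)^{-2}$, and so $\||W'-\bar W|_\infty\|_2\le C/T$. The covariance bound passes from $W$ to $\bar W$ by the Cauchy–Schwarz inequality. ∎

### B. Gaussian Approximation with a Separated Target

The next proof uses the integration by parts identity of [17], smooth maxima as in [7], and the local form of Stein's method [18]. A correlation gap is used to control the curvature of the smooth maximum in [9]. The additional ingredients here are the two-sided smoothing in Step 1 and the self-bounding inequality in Step 2.

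**Lemma 9.** *Let $Z\sim N(0,\Sigma)$ be separated, with at most $e^{CL}$ coordinates. Let $(e_r)$ be independent, and let $S=\sum_rx_r$ be a finite sum in which $x_r$ is a centered function of $(e_{r-1},e_r,e_{r+1})$. If*

$$L|\mathrm{Cov}(S)-\Sigma|_\infty\to0,\qquad L^{3/2}\sum_r\max_a\|x_{ra}\|_{12}^3\to0,\qquad\sqrt L\max_{r,a}\|x_{ra}\|_{\psi_1}\to0,\tag{14}$$

*then $d_{\mathcal R}(S,Z)\to0$.*

*Proof.* After adjoining the negatives of all coordinates, it suffices to compare $\mathbb P(S\le z)$ with $\mathbb P(Z\le z)$, uniformly in $z$. Each $a$ has at most a constant number $N_0$ of indices $b$ with $\|Z_a-Z_b\|_2\le c$. Fix $\eta\in(0,1)$ and set $\beta=\sqrt L/\eta$. For $k=1,2$, define

$$\Phi_k(w)=\log\sum_ae^{k\beta(w_a-z_a)},\qquad\pi_a^{(k)}(w)=e^{k\beta(w_a-z_a)-\Phi_k(w)}.$$

*Step 1: smoothing.* We have

$$\Phi_2-\Phi_1\le\beta\max_a(w_a-z_a)\le\Phi_1.$$

With $\pi=\pi^{(1)}$, the two outer terms differ by $-\log\sum_a\pi_a^2$. Gaussian integration by parts gives

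$$\frac\beta2\,\mathbb E\sum_{a,b}\pi_a(Z)\pi_b(Z)\|Z_a-Z_b\|_2^2=\mathbb E\sum_a\pi_a(Z)Z_a\le C\sqrt L.$$

The pairs with $\|Z_a-Z_b\|_2\le c$ have total weight at most $N_0\sum_a\pi_a^2$. Thus the double sum is at least $c^2/2$ whenever $\sum_a\pi_a(Z)^2<1/(2N_0)$. This event has probability at most $C\eta$.

Take a smooth $\chi$ with $\mathbf 1_{(-\infty,0]}\le\chi\le\mathbf 1_{(-\infty,1]}$. Put $h_+=\chi(\Phi_2-\Phi_1)$ and $h_-=\chi(\Phi_1+1)$. Then $h_-(w)\le\mathbf 1\{w\le z\}\le h_+(w)$. Outside the event just considered, $h_+(Z)\ne h_-(Z)$ implies $\beta|\max_a(Z_a-z_a)|\le1+\log(2N_0)$. By Nazarov's inequality, $\mathbb E(h_+-h_-)(Z)\le C\eta$.

It remains to show that $\mathbb Eh(S)-\mathbb Eh(Z)\to0$ for $h=h_\pm$ and fixed $\eta$. A $j$-th derivative of $\Phi_k$ is $(k\beta)^j$ times a joint cumulant of the directions under $\pi^{(k)}$. Therefore

$$\sum_{a,b}|\partial_{ab}h|\le C\beta^2,\qquad|\nabla^3h(w)[y,y',y'']|\le C\beta^3\sum_{k=1}^2\sum_a\pi_a^{(k)}(w)D_a^3\tag{15}$$

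whenever $|y_a|,|y'_a|,|y''_a|\le D_a$ for all $a$.

*Step 2: decoupling the weights from a local variable.* Let $\pi$ be either $\pi^{(1)}$ or $\pi^{(2)}$. Jensen's inequality gives $\pi_a(w+v)\le\pi_a(w)e^{2\beta|v_a|}\sum_b\pi_b(w)e^{2\beta|v_b|}$. By Hölder's inequality, for $\phi_a\ge0$,

$$\sum_a\pi_a(w+v)\phi_a\le\Big(\sum_a\pi_a(w)\phi_a^2\Big)^{1/2}\Big(\sum_a\pi_a(w)e^{8\beta|v_a|}\Big)^{1/2}.\tag{16}$$

Take $Z$ independent of $(e_r)$, fix $u\in(0,1)$, and let $U=\sqrt uS+\sqrt{1-u}Z$. Write $\langle\phi\rangle=\mathbb E\sum_a\pi_a(U)\phi_a$, with functions of vectors applied coordinatewise.

A *version* of $x_s$ is obtained by replacing any subset of its three arguments with fresh independent copies. Let $\mathcal K$ be the maximum of $\langle e^{208\beta|x|}\rangle$ over all $s$ and all versions $x$ of $x_s$. By the last condition in (14), eventually $\mathbb Ee^{416\beta|x_{sa}|}\le2$ for all $s,a$. In particular, $\mathcal K$ is finite.

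Suppose that $\phi\ge0$ depends only on at most $11$ consecutive $e_s$ and on auxiliary variables independent of $((e_s),Z)$. Resample these $e_s$ to obtain $(U^*,\phi^*)$. This pair has the law of $(U,\phi)$, and $\phi^*$ is independent of $U$. At most $13$ summands change, so $|U^*-U|$ is bounded coordinatewise by the sum of the absolute values of at most $26$ versions. Apply (16) with $w=U$ and $v=U^*-U$. The Cauchy–Schwarz inequality and convexity give

$$\langle\phi\rangle\le\langle(\phi^*)^2\rangle^{1/2}\langle e^{8\beta|U^*-U|}\rangle^{1/2}\le\mathcal K^{1/2}\max_a\|\phi_a\|_2.\tag{17}$$

Taking $\phi=e^{208\beta|x|}$ for a version $x$ yields $\mathcal K\le\sqrt{2\mathcal K}$. Hence $\mathcal K\le2$.

*Step 3: interpolation.* Let $y_r=\sum_{|s-r|\le2}x_s$ and $\bar y_r=\sum_{|s-r|\le4}x_s$. Then $x_r$ is independent of $S-y_r$, and $(x_r,y_r)$ is independent of $S-\bar y_r$. Gaussian integration by parts and Taylor's formula give

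$$2\frac d{du}\mathbb Eh(U)=\sum_r\int_0^1\mathbb E\nabla^2h(U-t\sqrt u\,y_r)[x_r,y_r]\,dt-\mathbb E\,\mathrm{tr}(\Sigma\nabla^2h(U)).$$

Let $(x'_s)$ be an independent copy of $(x_s)$, with corresponding sums $y'_r$. In the $r$-th term, first move the argument of $\nabla^2h$ to $U-\sqrt u\,\bar y_r$. There $(x_r,y_r)$ can be replaced by $(x'_r,y'_r)$ without changing the expectation. Then move the argument to $U$.

Throughout both moves, the displacement from $U$ and all three directions of differentiation are bounded coordinatewise by $D=\sum_{|s-r|\le4}(|x_s|+|x'_s|)$. This vector depends on $11$ consecutive $e_s$ and on auxiliary variables. By (15)–(17), the error for each of the two choices of $\pi$ is at most

$$C\beta^3\langle D^6\rangle^{1/2}\langle e^{8\beta D}\rangle^{1/2}\le C\beta^3\max_a\|D_a\|_{12}^3.$$

Since $\sum_r\mathbb Ex_ry_r^\top=\mathrm{Cov}(S)$, integration over $u$ gives

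$$|\mathbb Eh(S)-\mathbb Eh(Z)|\le C\beta^2|\mathrm{Cov}(S)-\Sigma|_\infty+C\beta^3\sum_r\max_a\|x_{ra}\|_{12}^3.$$

By (14), this tends to zero uniformly in $z$. Finally let $\eta\to0$. ∎
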